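# AN ASYMPTOTICALLY SHARP TRADEOFF BETWEEN PEAK GAIN AND REGRET FOR ADAPTIVE FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crammer, Kulesza and Dredze bound the regret of recursive least squares (RLS) using its peak squared error times a logarithmic term, and argue that the peak is a constant. We show that no filter linear in the outputs has both bounded peak error and logarithmic regret on all bounded data, and we find the tradeoff. Let the inputs and the comparison vector lie in the unit ball of $\mathbb R^d$, and the outputs in $[-1,1]$. A deterministic filter, linear or not, has peak gain at most $G$ if moving every past output by at most $\epsilon$ moves its prediction by at most $G\epsilon$. As $N/d^2$ and $G^2/d$ tend to infinity, the best worst-case regret of such a filter over a known horizon $N$ is, uniformly in $d$,

$$(1+o(1))\;d\sum_{j\ge0}\log^+\!\Big(\frac N{d^2}\Big(\frac d{G^2}\Big)^{j}\Big).$$

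The lower bound holds on a tapped delay line, and a linear bank of least-squares filters attains it. For fixed $G\ge1$ and a suitable $d=O(\log N)$, the regret is $\Omega(N/\log N)$.

***Index Terms*—** Adaptive filtering, online regression, peak-to-peak gain, lower bounds

## 1. INTRODUCTION

Classical $\mathcal H^\infty$ analysis compares the error energy of RLS with the noise energy through their ratio [2]. Crammer, Kulesza and Dredze [1] study the difference, or regret. Their Theorem 5 bounds it by a regularization term plus $A$ times a log-determinant of the input, where $A$ is the largest squared prediction error. They argue that $A$ is constant for bounded data, and they close by asking for a modification of RLS with better control of this coefficient.

The regret alone is well understood. The forecaster of Vovk [3] and Azoury and Warmuth [4] replaces $A$ by the largest squared output. The algorithm of Moroshko and Crammer [5] replaces it by the largest squared noise. Matching logarithmic lower bounds appear in [3, 6, 7]. These results remove the peak error from the bound, but they do not make it bounded. Ghai et al. [8] control the errors of least squares under an additional assumption on the input. Closest to our question, Foster and Hart [9] construct a regression algorithm that is Lipschitz in the data. Their guarantee is a prescribed positive average regret, with a Lipschitz constant that depends on it.

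We determine how much regret a filter must accept in order to limit its peak gain $G$, under the normalization stated in the abstract. For a filter linear in the outputs, the worst-case value of $A$ is exactly $(1+G)^2$. A nonlinear filter can bound $A$ by clipping, but our lower bounds in terms of $G$ still apply to it.

In fixed dimension, every constant gain forces regret $\Omega(\log^2N)$, and logarithmic regret forces a gain polynomial in $N$. Gain $4\sqrt d$ suffices for regret $O(d\log^2N)$. Our upper and lower bounds agree, including the leading constant, as $N/d^2$ and $G^2/d$ tend to infinity. We describe the filter first, then prove the two bounds, and finally show that gains well below $\sqrt d$ are much more expensive.

## 2. A BANK OF LEAST-SQUARES FILTERS

On round $i$ a filter sees $x_i\in\mathbb R^d$, predicts $m_i$, and then sees $y_i\in\mathbb R$. The prediction is a deterministic function of $x_1,\dots,x_i$ and $y_1,\dots,y_{i-1}$. The filter is *linear* if $m_i=\sum_{j<i}h_{ij}y_j$ with coefficients that depend only on the inputs. RLS, LMS and the unclipped algorithms of [3, 4, 5] are linear.

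Large gains arise when a filter extrapolates from a long, weak past to a strong new input. A short memory prevents this, but forgetting costs regret on every round. The filter in Fig. 1 keeps *levels* with geometrically growing memories $n_k$. It uses a short memory only while a longer one is learning enough to pay for the forgetting.

---

**Parameters:** $G>0$, $\lambda\ge1$, $\delta\in(0,1)$ and $n_1>0$. Put $Q=(4G/5)^2$ and $\rho=\delta Q/(2\lambda)$. We require $\rho>1$ and $n_1\le\lambda Q$.

**Initialize:** $n_k=n_1\rho^{k-1}$, $B_k=\lambda I$ and $b_k=0$ for $k\ge1$.

**For** $i=1,2,\dots$

- Receive $x_i$. Let $K_i=\min\{k:n_k\ge i\}$, and compute $\chi_k=x_i^\top B_k^{-1}x_i$ for $k\le K_i$.
- Choose shares $\alpha_k$, which are zero except as follows.
  - (a) If $n_k\chi_k\le Q$ for all $k\le K_i$, set $\alpha_{K_i}=1$.
  - (b) Otherwise let $k^*$ be the least $k$ with $n_k\chi_k>Q$. Set $\alpha_{k^*}=Q/(n_{k^*}\chi_{k^*})$ and $\alpha_{k^*-1}=1-\alpha_{k^*}$.
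- Predict $m_i=\sum_k\alpha_km_{ik}$, where $m_{ik}=x_i^\top B_k^{-1}b_k/(1+\alpha_k\chi_k)$.
- Receive $y_i$ and *update*: $B_k\leftarrow B_k+\alpha_kx_ix_i^\top$ and $b_k\leftarrow b_k+\alpha_ky_ix_i$.
- For $k<K_i$, *discount* by $\gamma_k=n_k/(n_k+\alpha_k)$: $B_k\leftarrow\gamma_kB_k+(1-\gamma_k)\lambda I$ and $b_k\leftarrow\gamma_kb_k$.

**Fig. 1.** The filter bank.

---

If $\|x_i\|\le1$, then $n_1\chi_1\le n_1/\lambda\le Q$, so $k^*\ge2$ and case (b) is well defined. At the end of each round, every level has the form

$$B_k=\lambda I+\sum_j\omega_jx_jx_j^\top,\qquad b_k=\sum_j\omega_jy_jx_j,\qquad 0\le\omega_j\le1,\qquad\sum_j\omega_j\le n_k. \tag{1}$$

Indeed, the total weight is at most $i$ while $i\le n_k$, and afterwards discounting keeps it at most $n_k$. The weights and shares depend only on the inputs, so the filter is linear.

Each level is a weighted, discounted version of the forecaster of [3, 4]. Discounted versions appear in [9, 10], and combinations of several memories are used for tracking in [10, 11]. The new ingredient is the rule for the shares.

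## 3. ANALYSIS

We use the notation of [1]. For a comparison vector $u$, let

$$\ell_i=m_i-y_i,\qquad v_i=u^\top x_i-y_i,\qquad p_i=m_i-u^\top x_i,$$

and let $\mathcal L^{(N)}=\sum_{i\le N}\ell_i^2$ and $\mathcal V^{(N)}=\sum_{i\le N}v_i^2$. Data are *admissible* if $\|x_i\|\le1$ and $|y_i|\le1$. The *regret* $D^{(N)}$ of a filter is the supremum of $\mathcal L^{(N)}-\mathcal V^{(N)}$ over admissible data and $\|u\|\le1$.

A filter has *gain at most $G$* if, for all $i\le N$ and any two admissible sequences with the same inputs,

$$|m_i(y)-m_i(y')|\le G\max_{j<i}|y_j-y_j'|. \tag{2}$$

For a linear filter, the least such $G$ is the supremum of $\sum_j|h_{ij}|$. Choosing $y_j=\operatorname{sign}h_{ij}$ and $y_i=-1$ shows that the worst-case value of $A=\max_i\ell_i^2$ is then $(1+G)^2$.

Let $R(N,d,G)$ be the infimum of $D^{(N)}$ over filters of gain at most $G$. Let $R_{\rm lin}(N,d,G)$ be the infimum over those that are also linear. Logarithms are natural, $\log^+=\max\{\log,0\}$, and

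$$T=\frac N{d^2},\qquad\kappa=\frac{G^2}d,\qquad\Phi(T,\kappa)=\sum_{j\ge0}\log^+\frac T{\kappa^j}\quad(\kappa>1).$$

We first note that the peak error of RLS need not be finite, contrary to the remark after [1, Theorem 5]. Take $d=1$ and $y_i=1$. Let $x_i=1$ when $i=2^{k^2}$ for an integer $k\ge1$, and $x_i=1/i$ otherwise. With the parameters $a,r$ of [1], the prediction at $i=2^{k^2}$ is

$$m_i=\frac{\sum_{j<i}x_j}{r/a+\sum_{j<i}x_j^2}\ge\frac{k^2\log2}{r/a+2+k}\longrightarrow\infty .$$

The obstruction extends to every filter that fixes its weights before seeing the input.

**Proposition 1** *Suppose $m_i=w_{i-1}^\top x_i$, where $w_{i-1}$ depends only on the first $i-1$ examples. If the gain is at most $G$, where $G\ge1/2$, then $D^{(N)}\ge N/(16G^2)$.*

**Proof:** Since $x_i$ may be any unit vector, (2) gives $\|w_{i-1}(y)-w_{i-1}(y')\|\le G\max_{j<i}|y_j-y'_j|$. Run the filter on $x_i=e_1/(2G)$ twice, with the noiseless outputs of $u=e_1$ and of $u=-e_1$. The two weight vectors stay within distance $1$, while the first coordinates of the targets differ by $2$. On each round the two squared errors therefore sum to at least $1/(8G^2)$. One of the runs has $\mathcal L^{(N)}\ge N/(16G^2)$ and $\mathcal V^{(N)}=0$. ∎

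Thus the worst-case values satisfy $A\,D^{(N)}\ge N/16$ for RLS, LMS and the algorithm of [5], for any choice of their parameters. The bank escapes this bound because its shares depend on $x_i$.

### 3.1. Upper Bound

For a level in state $(B,b)$ we use the usual least-squares potential,

$$\Psi(B,b)=(b-Bu)^\top B^{-1}(b-Bu)\ge0.$$

Let $\Sigma=\sum_{i\le N}x_ix_i^\top$. We assume

$$\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le\lambda. \tag{3}$$

This always holds for $\lambda=d$. It holds for smaller $\lambda$ when the input has low effective dimension.

**Lemma 2** *Assume (3) and $|y_i|\le Y$, and fix a level $k$ and a round $i\le N$.*

*(i) The update raises $\log\det B_k$ by $\log(1+\alpha_k\chi_k)$. It raises $\Psi$ by at most*
$$\alpha_k\big(v_i^2-(m_{ik}-y_i)^2\big)+Y^2\log(1+\alpha_k\chi_k).$$

*(ii) Discounting lowers $\log\det B_k$ by at most $\lambda\alpha_k/n_k$. It raises $\Psi$ by at most $\|u\|^2\lambda\alpha_k/n_k$.*

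**Proof:** We drop the indices and write $m=m_{ik}$.

(i) The first claim is the matrix determinant lemma. The second is the calculation of [3, 4] with a weight. For $B^+=B+\alpha xx^\top$, the Sherman–Morrison formula gives

$$(B^+)^{-1}x=\frac{B^{-1}x}{1+\alpha\chi},\qquad b^\top(B^+)^{-1}b=b^\top B^{-1}b-\alpha(1+\alpha\chi)m^2 .$$

Hence $\Psi=u^\top Bu-2u^\top b+b^\top B^{-1}b$ changes by

$$\alpha v^2-\alpha(m-y)^2-\alpha^2\chi m^2+\alpha y^2\frac{\alpha\chi}{1+\alpha\chi}.$$

Now use $\alpha\le1$ and $z/(1+z)\le\log(1+z)$.

(ii) Write the discounted matrix as $\lambda I+S$. By (1), $0\preceq S\preceq\Sigma$. Before discounting the matrix was $\lambda I+(1+\alpha/n)S$. By concavity, the log-determinant fell by at most $(\alpha/n)\operatorname{tr}(S(S+\lambda I)^{-1})$. This trace equals $d-\lambda\operatorname{tr}(S+\lambda I)^{-1}$, which is increasing in $S$, so it is at most $\lambda$ by (3).

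Finally, $\Psi(B,b)=\max_z\{2z^\top(b-Bu)-z^\top Bz\}$ is jointly convex in $(B,b)$. Its value after discounting is therefore at most $\gamma\Psi+(1-\gamma)\lambda\|u\|^2$, and $1-\gamma\le\alpha/n$. ∎

**Theorem 3** *For inputs with $\|x_i\|\le1$, the filter of Fig. 1 has gain at most $G$. If also (3) holds and $|y_i|\le Y$, then for every $u\in\mathbb R^d$,*

$$\mathcal L^{(N)}\le\mathcal V^{(N)}+K_N\lambda\|u\|^2+\frac{Y^2+\delta\|u\|^2}{1-\delta}\,\Lambda, \tag{4}$$

*where*

$$\Lambda=\sum_{k=1}^{K_N}\min\Big\{\log\det\Big(I+\frac\Sigma\lambda\Big),\ d\log\Big(1+\frac{n_k}{\lambda d}\Big)\Big\}.$$

**Proof:** By (1) and Cauchy–Schwarz, the absolute coefficients of the outputs in $m_{ik}$ sum to at most

$$\sum_j\omega_j|x_i^\top B_k^{-1}x_j|\le\sqrt{n_k\;x_i^\top B_k^{-1}(B_k-\lambda I)B_k^{-1}x_i}\le\sqrt{n_k\chi_k}.$$

In case (a), the corresponding sum for $m_i$ is at most $\sqrt Q$. In case (b), with $\alpha=\alpha_{k^*}$, minimality of $k^*$ bounds it by

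$$\alpha\sqrt{Q/\alpha}+(1-\alpha)\sqrt Q\le\tfrac54\sqrt Q=G .$$

For the regret, define the amounts learned and forgotten on round $i$ by

$$g_i=\sum_{k\le K_i}\log(1+\alpha_k\chi_k),\qquad f_i=\lambda\sum_{k<K_i}\frac{\alpha_k}{n_k}.$$

We claim that $f_i\le\delta g_i$. In case (a), $f_i=0$. In case (b), $\alpha_{k^*}\chi_{k^*}\le1/\lambda\le1$, and so

$$f_i\le\frac\lambda{n_{k^*-1}}=\frac{\delta Q}{2n_{k^*}}=\frac\delta2\alpha_{k^*}\chi_{k^*}\le\delta\log(1+\alpha_{k^*}\chi_{k^*})\le\delta g_i. \tag{5}$$

By (1), the final matrices satisfy $B_k\preceq\lambda I+\Sigma$ and $\operatorname{tr}B_k\le\lambda d+n_k$. Hence $\sum_{k\le K_N}\log\det(B_k/\lambda)\le\Lambda$. Summing the determinant statements of Lemma 2 gives $\sum_ig_i\le\Lambda+\sum_if_i$. Together with (5), this yields

$$\sum_ig_i\le\frac\Lambda{1-\delta},\qquad\sum_if_i\le\frac{\delta\Lambda}{1-\delta}.$$

The shares sum to one, so $\ell_i^2\le\sum_k\alpha_k(m_{ik}-y_i)^2$. Each potential starts at $\lambda\|u\|^2$ and stays nonnegative. Summing the potential statements of Lemma 2 therefore gives

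$$\mathcal L^{(N)}-\mathcal V^{(N)}\le K_N\lambda\|u\|^2+Y^2\sum_ig_i+\|u\|^2\sum_if_i,$$

which proves (4). ∎

For example, take $\lambda=d$, $G=4\sqrt d$, $\delta=1/2$ and $n_1=1$. Then $\rho>2$ and $K_N=O(\log N)$. This linear filter has $A\le25d$ and $D^{(N)}=O(d\log^2N)$, and it does not need to know $N$.

### 3.2. Lower Bound

The next lemma says that a filter of small gain cannot exploit past inputs that are weakly correlated with the current one, however many there are. It modifies the van Trees inequality [12], which Gaillard et al. [6] used for regret lower bounds. We leave the weakly correlated observations out of the score and control their effect through (2).

**Lemma 4** *Fix admissible inputs $x_1,\dots,x_N$, and let $G>0$ and $0<\epsilon\le1/8$. Put*

$$I_i=\{j<i:\ |x_i^\top x_j|>\epsilon^2\|x_i\|^2/G\}.$$

*On these inputs, every filter of gain at most $G$ has regret at least*

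$$(1-4\epsilon)\sum_{i:\,x_i\ne0}\frac{\|x_i\|^4}{10d\epsilon^{-2}\|x_i\|^2+\sum_{j\in I_i}(x_i^\top x_j)^2}. \tag{6}$$

**Proof:** Let $h=\epsilon/\sqrt d$. Draw the coordinates of $u$ independently with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, and call the joint density $\varphi$. Then $\|u\|\le\epsilon$. Each coordinate has Fisher information $\pi^2/h^2\le10d/\epsilon^2$.

Let $\theta_j=u^\top x_j$, and let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$, independent of each other and of $u$. Define

$$y_j=\operatorname{clip}_{[-1,1]}\big((\theta_j+\xi_j)/\epsilon\big). \tag{7}$$

Given $u$, the output $y_j$ equals $\pm1$ with probabilities $(1-\epsilon\pm\theta_j)/2$. With the remaining probability $\epsilon$ it is uniform on $(-1,1)$. Its mean is $\theta_j$. Since $\ell_i=p_i+v_i$ and $v_i$ has mean zero given $u$ and the past,

$$\mathbb E\big[\mathcal L^{(N)}-\mathcal V^{(N)}\big]=\sum_i\mathbb E\,p_i^2 .$$

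Define the score $\psi_j=\pm1/(1-\epsilon\pm\theta_j)$ when $y_j=\pm1$, and $\psi_j=0$ otherwise. Given $u$, the scores are independent, with mean zero and variance at most $1/(1-2\epsilon)$.

Fix $i$ with $x_i\ne0$. Let $F(\theta_1,\dots,\theta_{i-1})$ be the expectation of $m_i$ under (7), with the $\theta_j$ regarded as free variables in $(-\frac12,\frac12)$. This function is affine in each variable, and $\partial_jF=\mathbb E_\theta[m_i\psi_j]$. Using the same $\xi_j$ for two parameter vectors, (2) and (7) show that $F$ is $(G/\epsilon)$-Lipschitz in the maximum norm. Hence

$$\sum_{j<i}|\partial_jF|\le G/\epsilon. \tag{8}$$

Consider the partial score

$$W=x_i^\top\nabla\log\varphi(u)+\sum_{j\in I_i}(x_i^\top x_j)\psi_j .$$

The density $\varphi$ vanishes on the boundary of its cube, so integration by parts gives

$$\mathbb E\big[p_i\,x_i^\top\nabla\log\varphi(u)\big]=\|x_i\|^2-\mathbb E\sum_{j<i}(x_i^\top x_j)\,\partial_jF .$$

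Also $\mathbb E[p_i\psi_j\mid u]=\partial_jF$. The terms with $j\in I_i$ therefore cancel in $\mathbb E[p_iW]$, and (8) gives

$$\mathbb E[p_iW]=\|x_i\|^2-\mathbb E\sum_{j<i,\ j\notin I_i}(x_i^\top x_j)\,\partial_jF\ge(1-\epsilon)\|x_i\|^2 .$$

The summands of $W$ are uncorrelated, so $\mathbb EW^2$ is at most $(1-2\epsilon)^{-1}$ times the denominator in (6). The lemma follows from $\mathbb Ep_i^2\ge(\mathbb E[p_iW])^2/\mathbb EW^2$ and $(1-\epsilon)^2(1-2\epsilon)\ge1-4\epsilon$. ∎

We apply the lemma to periodic chirps. Let $\nu(k)=k|k|$ for $|k|<d/2$, and let $\nu(d/2)=0$ if $d$ is even. For integers $j\ge0$ and $t$, define

$$c_j(t)=\frac1d\sum_{-d/2<k\le d/2}e^{2\pi\mathrm i(kt+j\nu(k))/d},\qquad z_{j,t}=\big(c_j(t),\dots,c_j(t-d+1)\big).$$

Pairing $k$ with $-k$ shows that $c_j$ is real.

**Lemma 5** *The product $z_{j,t}^\top z_{j,t'}$ is $1$ if $t\equiv t'\pmod d$ and $0$ otherwise. For $j\ne j'$ we have $|z_{j,t}^\top z_{j',t'}|\le C_0\sqrt{|j-j'|/d}$, where $C_0\ge1$ is an absolute constant.*

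**Proof:** By Parseval's identity,

$$z_{j,t}^\top z_{j',t'}=\frac1d\sum_ke^{2\pi\mathrm i(k(t-t')+(j-j')\nu(k))/d}.$$

This gives the first claim. For the second we use van der Corput's estimate [13, Theorem 5.9]. If $f$ is a real quadratic with $|f''|=\Delta>0$, then the sum of $e^{2\pi\mathrm if(k)}$ over at most $d$ consecutive integers is $O(d\sqrt\Delta+1/\sqrt\Delta)$. Apply it to $-d/2<k<0$ and to $0\le k<d/2$, with $\Delta=2|j-j'|/d$. Each part is $O(\sqrt{d|j-j'|})$, and the term $k=d/2$ adds at most $1$. ∎

**Theorem 6** *Let $T\ge8$, $\kappa\ge1$ and $0<\epsilon\le1/8$. There is a scalar signal $s$ whose windows $x_i=(s_i,\dots,s_{i-d+1})$ are admissible, and on which every filter of gain at most $G$ has regret at least*

$$(1-4\epsilon)\,d\;\Phi\Big(\frac{\epsilon^2T}{82(1+\log T)},\ \frac{C_0^2\kappa}{\epsilon^4}\Big). \tag{9}$$

**Proof:** Put

$$\beta=\frac{C_0\sqrt\kappa}{\epsilon^2}\ge64,\qquad\mu_j=\frac{\beta^{-j}}2,\qquad J=\lfloor\log T\rfloor,\qquad n=\Big\lfloor\frac N{J+1}\Big\rfloor .$$

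Since $T\ge8$, we have $N/(J+1)\ge2d$. Thus $n\ge d$ and

$$n-d+1\ge\frac N{2(1+\log T)}. \tag{10}$$

The signal has $J+1$ consecutive stages of length $n$, labelled $J,J-1,\dots,0$ in order of time. During stage $j$ let $s_i=\mu_jc_j(i)$. Outside the stages let $s_i=0$. Each stage is thus $\beta$ times louder than the one before.

Call the first $d-1$ rounds of a stage *transitional* and the others *regular*. A regular round of stage $j$ has $x_i=\mu_jz_{j,i}$. A transitional round has $\|x_i\|^2\le\mu_j^2+\mu_{j+1}^2\le2\mu_j^2$. After the last stage, $\|x_i\|\le\mu_0$. All inputs are therefore admissible.

Fix a regular round $i$ of stage $j$ that is preceded by $t$ regular rounds of that stage. There are three kinds of earlier rounds $i'$.

- *Regular rounds of a stage $j+k$ with $k\ge1$.* These do not belong to $I_i$, because Lemma 5 gives
$$|x_i^\top x_{i'}|\le\mu_j^2\beta^{-k}C_0\sqrt{k/d}\le\frac{\mu_j^2C_0}{\beta\sqrt d}=\frac{\epsilon^2\|x_i\|^2}G .$$
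- *Regular rounds of stage $j$.* At most $t/d$ of their inputs equal $x_i$, and the rest are orthogonal to it. They contribute at most $\mu_j^4t/d$ to the denominator in (6).
- *Transitional rounds.* Together they contribute at most $2d\mu_j^4\sum_{k\ge0}\beta^{-2k}\le3d\mu_j^4$.

The $i$th summand of (6) is therefore at least

$$\frac1{40d\beta^{2j}/\epsilon^2+3d+t/d}\ge\frac1{41d\beta^{2j}/\epsilon^2+t/d}.$$

Sum over $t=0,\dots,n-d$, compare with an integral, and use (10). Stage $j$ contributes at least

$$d\log\Big(1+\frac{\epsilon^2(n-d+1)}{41d^2\beta^{2j}}\Big)\ge d\log^+\frac{\epsilon^2T}{82(1+\log T)\beta^{2j}} .$$

The right side vanishes for $j>J$, since then $\beta^{2j}>T$. Summing over the stages gives (9). ∎

The proof uses (2) on one input sequence only, and the filter may know that sequence in advance. The noise is independent and has mean zero given $u$. Consequently (9) also bounds the expected *a priori* loss $\sum_ip_i^2$ in the adaptive prediction setting of [1].

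Tuning the bank now gives the main result.

**Theorem 7** *For every $\zeta>0$ there is $C_\zeta$ such that, for all $d\ge1$, $N\ge C_\zeta d^2$ and $G^2\ge C_\zeta d$,*

$$(1-\zeta)\,d\,\Phi(T,\kappa)\le R(N,d,G)\le R_{\rm lin}(N,d,G)\le(1+\zeta)\,d\,\Phi(T,\kappa).$$

**Proof:** For $T,\kappa>1$, write

$$\Phi(T,\kappa)=H\Big(\frac{\log T}{\log\kappa}\Big)\log T,\qquad H(z)=\sum_{j\ge0}\max\{1-j/z,0\}.$$

The function $H$ is continuous and nondecreasing. For $k\le z\le k+1$ with $k\ge0$ an integer, $H(z)=(k+1)(1-k/(2z))$. There the derivative of $H(z)/z$ is $(k+1)(k-z)/z^3\le0$. Hence $H(z)\le H(cz)\le cH(z)$ for $c\ge1$. It follows that changing $\log T$ and $\log\kappa$ by factors $1+o(1)$ changes $\Phi$ by a factor $1+o(1)$, whatever their ratio.

Fix $\epsilon$ and $\delta$, and let $\min\{T,\kappa\}\to\infty$. By the preceding paragraph, Theorem 6 gives $R\ge(1-4\epsilon-o(1))\,d\,\Phi(T,\kappa)$.

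For the upper bound take $\lambda=d$, so that $\rho=8\delta\kappa/25$, which eventually exceeds $1$. Let $K=1+\lfloor\log T/\log\rho\rfloor$ and $n_k=N\rho^{k-K}$. Then $K_N=K$ and $n_1<d^2\rho\le\lambda Q$, as Fig. 1 requires. Since $T\rho^{-j}\ge1$ for $j<K$, Theorem 3 gives

$$R_{\rm lin}\le Kd+\frac{1+\delta}{1-\delta}\,d\sum_{j=0}^{K-1}\log(1+T\rho^{-j})\le\frac{1+\delta}{1-\delta}\,d\,\big(\Phi(T,\rho)+2K\big).$$

Now $\Phi(T,\rho)$ is the sum of an arithmetic progression of $K$ nonnegative terms, the first being $\log T$. So $2K\le4\Phi(T,\rho)/\log T$. Moreover $\Phi(T,\rho)=(1+o(1))\Phi(T,\kappa)$.

None of the error terms depends on $d$ except through $T$ and $\kappa$. Choosing $\epsilon$ and $\delta$ small in terms of $\zeta$ completes the proof. ∎

### 3.3. Gains Below $\sqrt d$

The bank uses a gain of order $\sqrt d$, and we now show that this order is necessary for regret $O(d\log^2N)$ at all $d$ and $N$. We apply Lemma 4 to many nearly orthogonal inputs. Such families were used in [14, 15] to show that misspecification of a linear model can be amplified by about $\sqrt d$.

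**Theorem 8** *Let $N\ge d$ and $G\ge1$, and suppose $\tau=\sqrt d/(128G)\ge1$. Then*

$$R(N,d,G)\ge\frac1{2600}\min\Big\{\frac Nd,\ M\Big\},\qquad M=\max\big\{e^{\tau^2},\ (d/4)^{\lfloor\tau\rfloor}\big\}.$$

**Proof:** Put $\eta=1/(64G)=2\tau/\sqrt d$. We first find $\lfloor M\rfloor$ unit vectors whose pairwise inner products are at most $\eta$ in absolute value.

By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate this condition with probability at most $2e^{-2\tau^2}$. A union bound gives a family of size $\lfloor e^{\tau^2}\rfloor$.

For the other term, let $k=\lfloor\tau\rfloor$ and choose a prime $q\in[d/4,d/2]$. Then $k<q$. Weil's bound [16, Theorem 5.38] states that $|\sum_{t\in\mathbb F_q}e^{2\pi\mathrm if(t)/q}|\le(k-1)\sqrt q$ for every polynomial $f$ over $\mathbb F_q$ of degree between $1$ and $k$. Take the $q^k$ polynomials of degree at most $k$ with zero constant term, and regard $q^{-1/2}(e^{2\pi\mathrm if(t)/q})_t$ as a unit vector in $\mathbb R^{2q}\subseteq\mathbb R^d$. The pairwise inner products are at most $(k-1)/\sqrt q\le\eta$ in absolute value.

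Present $M'=\lfloor\min\{N/d,M\}\rfloor$ vectors from the larger family, each $d$ times, and fill the remaining rounds with zeros. With $\epsilon=1/8$, the set $I_i$ contains only earlier copies of $x_i$. Each of the $M'd$ summands of (6) is then at least $1/(641d)$. The regret is at least $M'/1282$, and $M'\ge\frac12\min\{N/d,M\}$. ∎

For instance, gain $\sqrt d/256\ge1$ forces regret $\Omega(d^2)$ at $N=d^3$, where gain $4\sqrt d$ allows $O(d\log^2d)$. For fixed $G\ge1$ and $d=\lceil(128G)^2\log N\rceil$, the regret is $\Omega(N/\log N)$. Without the gain constraint it is $O(\log^2N)$ in that dimension [3, 4].

## 4. ILLUSTRATION AND CONCLUSIONS

Fix the dimension, and allow a linear filter a worst-case peak squared error $A=N^\sigma$ with $\sigma>0$. By Theorem 7, its best possible regret is $(H(1/\sigma)+o(1))\,d\log N$. The coefficient is piecewise linear in $\sigma$.

| Exponent $\sigma$ | $\ge1$ | $3/4$ | $1/2$ | $1/3$ | $1/k$ |
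|---|---|---|---|---|---|
| Coefficient of $d\log N$ | $1$ | $5/4$ | $3/2$ | $2$ | $(k+1)/2$ |

Thus every linear filter that attains the optimal coefficient $1$ has worst-case peak squared error at least $N^{1-o(1)}$. The same table holds for nonlinear filters with $G^2$ in place of $A$. At the other end, when $\kappa\to\infty$ and $\log\kappa=o(\log T)$,

$$R(N,d,G)=(1+o(1))\,\frac{d\,\log^2(N/d^2)}{2\log(G^2/d)} .$$

As in [1], input structure helps. If the $x_i$ are admissible windows of a sum of $k$ sinusoids, then $\Sigma$ has rank at most $2k$, so (3) holds with $\lambda=2k$. Theorem 3 with $\delta=1/2$ and $n_1=1$ gives gain $5\sqrt k$ and regret $O(k\log^2N)$, whatever the number of taps. The hard signal of Theorem 6 instead has repeated onsets, and after each one a filter of small gain must learn the same weights again.

Two questions remain open. We have not found the leading constant when $G^2/d$ stays bounded, and we have no upper bound matching Theorem 8.
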